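# Sufficiency of Optimal $k$-Partite Ranking Scores for Ontology Similarity Computation

Claude

*Autonomous unpublished manuscript*

Ranking methods for ontologies give every concept one real score and read similarity from score differences. The score is trained only to put $k$ classes in order, so it is not clear that close scores should mean similar concepts. We prove that they do. For every even $k$, if the vector of class posteriors has a density, then every minimizer of the $k$-partite ranking error is a sufficient statistic: the single score determines all $k-1$ free posterior probabilities. The posterior is recovered from the tangent of the ROC curve, as in the Neyman–Pearson lemma, and for $k\ge4$ this tangent is a space-filling curve. For odd $k$ exactly one dimension is lost, and for general misranking costs we identify exactly what is retained. The conclusion extends uniformly to nearly optimal scores and to large finite ontologies. We also show that, for every distribution, $m$ score values suffice for excess error $O(m^{-1-\theta})$ with $\theta>0$.

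## 1. Introduction and Motivations

Gao and Xu [1] compute similarity in a tree-shaped ontology as follows. The $k$ branches at the root are treated as ordered classes, a score $f$ is learned by $k$-partite ranking [2], and two concepts are declared similar when $|f(v)-f(v')|$ is small. Their stability analysis bounds the ranking error of $f$. It leaves open the premise of the method: does a small ranking error force concepts with close scores to be alike?

Counting dimensions suggests that it does not. The relation of a concept to the $k$ classes is described by its posterior, which has $k-1$ degrees of freedom, while a score has one.

**Example 1.** Let four classes be standard Gaussians centered at the vertices of a tetrahedron in $\mathbb R^3$. The posterior determines the point $v\in\mathbb R^3$. A smooth score is constant on surfaces, so it confuses concepts with very different posteriors. Theorem 4 below shows that every optimal score nevertheless determines $v$ almost surely.

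For two classes the answer is classical. The optimal scores order concepts by likelihood ratio [3], and Narasimhan and Agarwal [4] turn a good ranker into a good probability estimator. For more classes, Clémençon, Robbiano, and Vayatis [5] describe the optimum under a monotone likelihood ratio assumption. Uematsu and Lee [6] give a formula for three classes, and for more classes under a scale condition on the costs. In these cases the optimal score is one ratio of linear functions of the posterior. For four or more classes with equal costs, pairwise preferences can form cycles and no tractable formula is available [7, 8]. Inconsistency of convex surrogates for general pairwise preferences is studied in [9].

The main contribution of this paper is to determine, for every $k$ and all positive costs, exactly what information an optimal score carries when the posterior has a density.

We view a ranking as an ordering of vectors that maximizes a symplectic area. Sums of this kind occur in Haim-Kislev's formula for the capacity of a polytope [10]. Our first-order condition follows the familiar argument from optimal transport [11], and our last step telescopes entropies over scales, in the spirit of [12]. The new ingredients are a second-order exchange inequality (Lemma 10), a decay estimate valid for all distributions (Lemma 11), and their use in Section 5.

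Section 2 states the results. Section 3 studies perturbations of an optimal ranking. Section 4 bounds the gain from ordering concepts of nearby rank. Section 5 proves sufficiency and derives its consequences.

## 2. Formal Setting and Main Results

Let $V$ be a measurable space of concepts with class distributions $\mathcal D_1,\dots,\mathcal D_k$. Fix costs $c_{ab}>0$ for $a<b$. The setting of [1] has unit costs, $c_{ab}=1$.

**Definition 2.** The $k$-partite ranking error of a measurable $f:V\to\mathbb R$ is
$$er(f)=\sum_{a<b}c_{ab}\,\mathbf E_{v\sim\mathcal D_a,\,v'\sim\mathcal D_b}\Big[\mathbf 1\{f(v)>f(v')\}+\tfrac12\mathbf 1\{f(v)=f(v')\}\Big].$$
Its infimum is $er^*$, and $f$ is *optimal* if $er(f)=er^*$.

On $\mathbb R^k$ define the alternating form
$$\omega(p,q)=\sum_{a<b}c_{ab}(p_aq_b-p_bq_a).$$
For the standard basis, all the numbers $\omega(e_a,e_k-e_1)$ are positive. Let $z$ be the multiple of $e_k-e_1$ for which the weights $w_a=\omega(e_a,z)$ sum to one. Put $\mathcal D=\sum_aw_a\mathcal D_a$ and $p_a=d\mathcal D_a/d\mathcal D$. Then $\omega(p(v),z)=1$, and $p(v)$ is equivalent to the posterior of $v$ under any positive prior. For independent $v,v'\sim\mathcal D$,
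$$er(f)=\tfrac12\sum_{a<b}c_{ab}-\tfrac12\,\mathbf E\big[\omega(p(v),p(v'))\mathbf 1\{f(v)<f(v')\}\big].\tag{1}$$

Let $W=\mathbb R^k/\ker\omega$, and let $2n$ be its dimension. We fix symplectic coordinates on $W$, so that $|\omega(q,q')|\le|q||q'|$ for the Euclidean norm. With unit costs, $\omega(e_a-e_{a+1},q)=q_a+q_{a+1}$ and $\omega(e_1,q)=\sum_{b>1}q_b$. Hence the kernel is trivial for even $k$ and is spanned by $(1,-1,\dots,1)$ for odd $k$. The cases solved in [6] have $n=1$.

**Definition 3.** The *profile* $P=P(v)$ is the image of $p(v)$ in $W$. It lies in the hyperplane $H=\{q:\omega(q,z)=1\}$, and more precisely in the compact image $\Delta$ of $\{p\ge0:\sum w_ap_a=1\}$. Let $\mu$ be its law. The problem is *regular* if $\mu$ has a Lebesgue density on $H$.

The problem is regular whenever the posterior has a density on the simplex. No smoothness or positivity of that density is required.

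The *rank* of $v$ under $f$ is
$$T=\mathcal D\{f<f(v)\}+\xi\,\mathcal D\{f=f(v)\},$$
where $\xi$ is uniform on $[0,1]$ and independent of $v$. Thus $T$ is uniform on $[0,1]$. The *ROC curve* of $f$ is $\gamma(t)=\mathbf E[P;\,T\le t]$. It is the image in $W$ of the vector of the $k$ class distribution functions of the rank.

**Theorem 4.** *A regular problem has optimal scores, and every optimal score $f$ has the following properties.*

*(i) Up to null sets, $f$ is a function of $P$ and $P$ is a function of $f$. In fact,*
$$P=\gamma'(T)\quad\text{almost surely.}\tag{2}$$

*(ii) There is a set $V_0$ of full measure such that, for $v,v_1,v_2,\ldots\in V_0$, the convergence $f(v_i)\to f(v)$ implies $P(v_i)\to P(v)$.*

*In particular, for unit costs and even $k$, every optimal score is a minimal sufficient statistic for $(\mathcal D_1,\dots,\mathcal D_k)$.*

Thus $\gamma'$ maps Lebesgue measure on $[0,1]$ onto a $(2n-1)$-dimensional law and is invertible almost everywhere. Part (ii) is the implication needed in [1]. The next theorem requires neither exact optimality nor an exact density.

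**Theorem 5.** *Fix the costs. For all $B,\varepsilon>0$ there are $m\in\mathbb N$ and $\delta>0$ with the following property. Suppose that $\mu$ is within Wasserstein distance $\delta$ of a law on $\Delta$ with density at most $B$. Then every score with $er(f)\le er^*+\delta$ satisfies*
$$\mathbf E\big|P-\mathbf E[P\mid\lceil mT\rceil]\big|^2\le\varepsilon.\tag{3}$$

This covers finite ontologies whose profiles resemble a large sample from a bounded density. Cut the ranked list into $m$ equal parts. Two independent concepts from the same random part then have mean squared profile distance at most $2\varepsilon$. If $\ker\omega=0$, the risk of a decision is linear in $P$, so assigning one label to each part gives a classifier within $O(\sqrt\varepsilon)$ of the multiclass Bayes risk. Hence, for unit costs and even $k$, any Bayes-consistent ranker for such a problem also yields consistent posterior estimates after calibration.

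The proof passes through a bound that holds for every distribution.

**Theorem 6.** *There is $\theta=\theta(n)>0$ such that, for all $\mathcal D_1,\dots,\mathcal D_k$ and all $m$, some score with at most $m$ values has $er(f)-er^*\le Cm^{-1-\theta}$. If $\mu$ has density at most $B$, every such score has $er(f)-er^*\ge cB^{-1/n}m^{-1-1/n}$.*

Here and below, $c,C>0$ depend only on the costs and may change from line to line.

## 3. Stability Analysis of Optimal Rankings

All measures in this section are finite with bounded support. For a signed measure $\pi$ on $W\times[0,1]$, let
$$Q(\pi)=\iint\omega(q,q')\mathbf 1\{t<t'\}\,d\pi(q,t)\,d\pi(q',t').$$
For a positive measure $\nu$ on $W$, write $|\nu|$ for its mass and put
$$b(\nu)=\int q\,d\nu,\qquad A(\nu)=\sup_\pi Q(\pi),\qquad\kappa(\nu)=\inf_S\int|Sq|\,d\nu.$$
Here $\pi\ge0$ has first marginal $\nu$, and $S$ runs over the linear maps preserving $\omega$. Thus $A(\nu)$ is the largest gain obtainable by ordering $\nu$.

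**Lemma 7.** *(a) If $\nu_1,\nu_2\ge0$ and $\nu_1+\nu_2\le\nu$, then $|\omega(b(\nu_1),b(\nu_2))|\le A(\nu)$.*

*(b) $\int|\omega(b(\nu),q)|\,d\nu\le2A(\nu)$.*

*(c) $\kappa(\nu)^2/(128n^3)\le A(\nu)\le\frac12\iint|\omega|\,d\nu\,d\nu\le\frac12\kappa(\nu)^2$.*

*Proof.* (a) Put $\nu_1$ at one rank and $\nu_2$ at a later rank. Put the remainder at a single rank, either before both or after both. The two values of $Q$ average to $\omega(b(\nu_1),b(\nu_2))$. The roles of $\nu_1$ and $\nu_2$ can be exchanged.

(b) Split $\nu$ by the sign of $\omega(b(\nu),q)$, which has integral zero, and apply (a).

(c) The upper bounds are immediate. For the lower bound let $Z=\{\int\varphi q\,d\nu:|\varphi|\le1\}$. Splitting two such functions into positive and negative parts, halving these, and applying (a) gives $|\omega|\le16A(\nu)$ on $Z\times Z$.

Let $Z'$ be the closed $\epsilon$-neighborhood of $Z$. John's theorem [13] gives a centered ellipsoid $E$ with $E\subset Z'\subset\sqrt{2n}E$. Williamson's normal form [14] gives a symplectic $S$ with $SE=\{\sum_i(x_i^2+y_i^2)/r_i^2\le1\}$, where $x_i,y_i$ are conjugate coordinates. Then $r_i^2\le16A(\nu)+O(\epsilon)$. So $SZ$ lies in a ball of radius $R$ with $R^2=32nA(\nu)+O(\epsilon)$. Each of the $2n$ coordinates satisfies $\int|(Sq)_i|\,d\nu\le R$, whence $\kappa(\nu)\le2nR$. Let $\epsilon\to0$. $\square$

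A *coupling* is a law of $(P,T)$ with $P\sim\mu$ and $T$ uniform. It is *optimal* if $Q(\pi)=A(\mu)$.

**Lemma 8.** *Optimal couplings exist. The function $A$ is Lipschitz for the Wasserstein distance on laws on $\Delta$, and $er^*=\frac12\sum c_{ab}-\frac12A(\mu)$. Moreover, a randomized score with $m$ values can be replaced by a deterministic one with at most $m$ values at an arbitrarily small loss.*

*Proof.* By antisymmetry, breaking ties at random does not change $Q$, so it suffices to maximize over couplings. They form a weakly compact set. The functional $Q$ is weakly continuous on laws with uniform second marginal, since $\{t=t'\}$ is null for them. This gives existence.

Replacing $P$ by $\tilde P\in\Delta$ while keeping the ranks changes $Q$ by at most $C\,\mathbf E|P-\tilde P|$. This gives the Lipschitz bound.

Finally, let $\tilde P$ be a finite-valued function of $P$ that is uniformly close to $P$. For each value of $\tilde P$, independently draw one score from its conditional score distribution. Since $\omega(q,q)=0$, the expected value of $Q$ for $\tilde P$ is unchanged. Some outcome does at least as well, and (1) gives the remaining claims. $\square$

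From now on fix an optimal coupling $\pi$, with curve $\gamma$. Note that $\omega(\gamma(t),z)=t$. Let $\beta$ be a signed measure with zero first marginal and $\pi+\beta\ge0$. Expanding $Q(\pi+\beta)\le Q(\pi)$ gives
$$Q(\beta)\le-2\int\omega(\gamma(t),q)\,d\beta(q,t).\tag{4}$$
On $H$ define
$$h(q)=\max_t\omega(\gamma(t),q),\qquad N(t)=\{q\in H:h(q)=\omega(\gamma(t),q)\},$$
and let $F(q)$ be the largest maximizer. If $q\in N(t)$ and $q'\in N(t')$, then
$$0\le\omega(\gamma(t)-\gamma(t'),q)\le\omega(\gamma(t)-\gamma(t'),q-q').\tag{5}$$
In particular, $F$ is nondecreasing in the direction $z$.

**Lemma 9.** *Almost surely $P\in N(T)$. In a regular problem the maximizer at $P$ is almost surely unique, so $T=F(P)$.*

*Proof.* If the first claim fails, a part of $\pi$ of positive mass has a strictly larger value of $\omega(\gamma(\cdot),q)$ at some fixed rational rank. Move a fraction $\epsilon$ of this part there. The left side of (4) is $O(\epsilon^2)$, while the right side is a negative multiple of $\epsilon$, a contradiction.

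The convex function $h$ is differentiable almost everywhere. At such a point, $q\in N(t)$ forces $t=\partial_zh(q)$. $\square$

For an interval $I$, let $\mu_I$ be the law of $P$ restricted to $\{T\in I\}$, and put
$$\bar P_I=b(\mu_I)/|I|,\qquad\lambda_I=A(\mu_I)/|I|^2.$$
Reordering inside $I$ affects no other comparison, so the restriction of $\pi$ to $I$ attains $A(\mu_I)$. Hence, if $I$ is split into consecutive intervals $J$,
$$A(\mu_I)=\sum_JA(\mu_J)+\sum_{J<J'}|J||J'|\,\omega(\bar P_J,\bar P_{J'}).\tag{6}$$

Let $q_0=\mathbf EP$ and $\mathcal X=\{x:\omega(x,q_0)=\omega(x,z)=0\}$. The form $\omega$ is nondegenerate on $\mathcal X$. Write the points of $H$ as $(x,s)=q_0+x+sz$, so that
$$\omega((x,s),(x',s'))=s'-s+\omega(x,x').\tag{7}$$

Fix a bounded open convex set $\Omega\subset H$ containing $\Delta$. The *cell* of $I$ is $\Omega_I=\{q\in\Omega:F(q)\in I\}$. Its *fiber* over $x$ is $\{s:(x,s)\in\Omega_I\}$, which is an interval by (5). Let $\sigma_I(x)$ be its length. If it is nonempty, let $q_I(x)\in H$ be its lower endpoint.

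The next lemma says that mass whose fibers are shared by four separate ranges of ranks can gain very little from being ordered.

**Lemma 10.** *Assume regularity. Let $J_1<J_2<J_3<J_4$ be disjoint subintervals of $I$. Let $\zeta$ be a positive measure on $\mathcal X$ dominated by the $x$-marginal of each $\mu_{J_i}$, and let $\hat\zeta$ be its image under $q_I$. Then*
$$A(\hat\zeta)\le C|I|\int\sigma_I\,d\zeta.$$

*Proof.* Assume $A(\hat\zeta)>0$. Use a norm $\|q\|=|Sq|$, with $S$ symplectic, for which $a=\int\|q\|\,d\hat\zeta\le2\kappa(\hat\zeta)$. By Lemma 7(c), $\iint|\omega|\,d\hat\zeta\,d\hat\zeta\ge c_0a^2$ with $c_0=1/(256n^3)$.

Put $\epsilon=c_0/16$. Partition the unit sphere into $M=M(n)$ sets of diameter at most $\epsilon$, with representatives $u_i$. Let $a_i$ be the integral of $\|q\|$ over the cone on the $i$th set. Then
$$\sum_{i,j}a_ia_j|\omega(u_i,u_j)|\ge(c_0-2\epsilon)a^2.$$
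Cones with $a_i<a':=\epsilon a/M$ contribute at most $2\epsilon a^2$. So there are two different cones with $a_i,a_j\ge a'$ and $\omega(u_i,u_j)\ge c_0-4\epsilon$.

Restrict $\zeta$ to the preimages of these cones and scale down, obtaining $\zeta_1,\zeta_2$ with $\int\|q\|\,d\hat\zeta_l=a'$. With $b_l=b(\hat\zeta_l)$ we have
$$\omega(b_1,b_2)\ge(c_0-6\epsilon)a'^2,\qquad\iint|\omega|\,d\hat\zeta_l\,d\hat\zeta_l\le2\epsilon a'^2.\tag{8}$$

Given $x$, draw $(P_i,T_i)$ from $\pi$ conditioned on $x$ and on $T\in J_i$. For $x\sim\zeta_1$, move $P_1$ from $T_1$ to $T_3$. For $x\sim\zeta_2$, move $P_2$ from $T_2$ to $T_4$. The domination hypothesis makes this an admissible perturbation $\beta$. All the $P_i$ lie in one fiber. So by (5), the right side of (4) is at most $2|I|\int\sigma_I\,d\zeta$.

In $Q(\beta)$ replace each $P_i$ by $q_I(x)$. By (7) and $|\zeta|\le|I|$, the error is at most $C|I|\int\sigma_I\,d\zeta$. The intervals $J_1,\dots,J_4$ now carry $-\hat\zeta_1,-\hat\zeta_2,\hat\zeta_1,\hat\zeta_2$. The terms between different intervals sum to $2\omega(b_1,b_2)$. By (8), each of the four terms within an interval is at least $-\epsilon a'^2$. Thus (4) gives $c_0a'^2\le C|I|\int\sigma_I\,d\zeta$. Since $A(\hat\zeta)\le a^2/2$, the lemma follows. $\square$

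## 4. Bounds for Concepts of Nearby Rank

Let $I_j$ be the half-open dyadic interval of length $2^{-j}$ that contains $T$. Regularity is not needed in the next lemma.

**Lemma 11.** *There is $\theta=\theta(n)>0$ with $\mathbf E\lambda_{I_j}\le C2^{-\theta j}$ for all $j$.*

*Proof.* Put $\kappa_I=\kappa(\mu_I)/|I|$. By Lemma 7(c), $\lambda_I$ is comparable to $\kappa_I^2$. The functional $\kappa$ is superadditive, so $\sqrt{\kappa_{I_j}}$ is a supermartingale. We claim that for some $r=r(n)$,
$$\mathbf E\big[\sqrt{\kappa_{I_{j+r^2}}}\,\big|\,I_j\big]\le\tfrac12\sqrt{\kappa_{I_j}}.\tag{9}$$
Since $\kappa_I$ is bounded, $\lambda_I\le C\sqrt{\kappa_I}$. Hence (9) proves the lemma with $\theta=r^{-2}$.

The proof of (9) uses only (6) and Lemma 7, and its constants depend only on $n$. After conditioning and rescaling the ranks, we may take $j=0$. The case $\kappa_{I_0}=0$ is trivial. Otherwise, apply a symplectic map and a dilation to arrange $\mathbf E|P|\le1$ and $\kappa_{I_0}\ge\frac12$.

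Let $Y^\alpha$, $1\le\alpha\le4n$, be the positive and negative parts of the coordinates of $P$. Let $Y_I^\alpha$ be their conditional means given $T\in I$, and let $Y_I=\sum_\alpha Y_I^\alpha$. For a dyadic $I$, let $J$ be a uniformly random descendant $r$ generations below it. Put
$$d_I=\sum_\alpha\Big(\sqrt{Y_I^\alpha}-\mathbf E_J\sqrt{Y_J^\alpha}\Big),\qquad o_I=\sum_\alpha\mathbf E_J|Y_J^\alpha-Y_I^\alpha|.$$

A nonnegative variable $Y$ with mean $y$ satisfies
$$\mathbf E(\sqrt Y-\sqrt y)^2=2\sqrt y\,(\sqrt y-\mathbf E\sqrt Y),\qquad\mathbf E(\sqrt Y+\sqrt y)^2\le4y.$$
The Cauchy–Schwarz inequality therefore gives $o_I\le CY_I^{3/4}d_I^{1/2}$.

We have $A(\mu_J)\le(|J|Y_J)^2$ and $|J|Y_J\le|I|(2^{-r}Y_I+o_I)$. So the first sum in (6) is at most $|I|^2Y_I(2^{-r}Y_I+o_I)$. The second sum is at most $2|I|^2Y_Io_I$, because
$$\omega(\bar P_J,\bar P_{J'})=\omega(\bar P_J-\bar P_I,\bar P_{J'})+\omega(\bar P_I,\bar P_{J'}-\bar P_I).$$
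It follows that
$$\sqrt{\kappa_I}\le C\lambda_I^{1/4}\le C\big(2^{-r/4}Y_I^{1/2}+Y_I^{7/16}d_I^{1/8}\big).$$

The numbers $\mathbf Ed_{I_j}$ for $j=0,r,\dots,(r-1)r$ telescope to a sum of at most $4n$. Choose such a $j$ with $\mathbf Ed_{I_j}\le4n/r$. Hölder's inequality gives
$$\mathbf E\sqrt{\kappa_{I_j}}\le C(2^{-r/4}+r^{-1/8}),$$
which is below $1/4$ for large $r$. The supermartingale property now gives (9). $\square$

*Proof of Theorem 6.* Take $2^j\le m<2^{j+1}$. By (6), replacing $T$ by the index of $I_j$ lowers $Q$ by
$$\sum_IA(\mu_I)=2^{-j}\mathbf E\lambda_{I_j}\le Cm^{-1-\theta}.$$
Lemma 8 makes this score deterministic.

For the lower bound let $\nu\le\mu$ have mass $a>0$, and let $\kappa'=\int|Sq|\,d\nu$ for a symplectic $S$. The set $\{q\in\Delta:|Sq|\le2\kappa'/a\}$ has $\nu$-mass at least $a/2$, so its volume in $H$ is at least $a/(2B)$. The union of the segments joining it to the origin has volume at least $ca/B$ in $W$. As $\det S=1$, that volume is also at most $C(\kappa'/a)^{2n}$. Lemma 7(c) gives $A(\nu)\ge cB^{-1/n}a^{2+1/n}$.

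If the level sets of $f$ have masses $a_1,\dots,a_m$, reordering inside them therefore gains at least
$$cB^{-1/n}\sum_ia_i^{2+1/n}\ge cB^{-1/n}m^{-1-1/n}.\qquad\square$$

## 5. Sufficiency of Optimal Scores

In Sections 5.1 and 5.2 the problem is regular. Let $X$ be the $x$-coordinate of $P$, and put $\sigma_j=\sigma_{I_j}(X)$. Sums over $I$ run over the dyadic intervals of generation $j$. We use repeatedly that sets of small volume have uniformly small $\mu$-measure.

The plan is as follows. Lemma 11 forces the fibers to shrink exponentially in $j$. If the rank failed to determine some coordinate of $P$, Lemma 10 would prevent a fiber from splitting into four substantial pieces over any fixed number of generations. The fibers would then shrink too slowly.

### 5.1. The Shape of the Cells

**Lemma 12.** *We have $\mathbf P\{\sigma_j>2^{-\theta j/2}\}\to0$. Moreover, $\omega(\gamma'(T),P)=0$ almost surely.*

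*Proof.* Lemmas 7(b) and 11 give
$$\mathbf E|\omega(\bar P_{I_j},P)|\le C2^{-\theta j}.\tag{10}$$
The curve $\gamma$ is Lipschitz, so $\bar P_{I_j}\to\gamma'(T)$ almost surely. This proves the second claim.

Along each fiber, $\omega(\bar P_I,\cdot)$ has slope one. Hence the points of $\Omega_I$ with $|\omega(\bar P_I,q)|\le\epsilon\sigma_I(x)$ have volume at most $2\epsilon\operatorname{vol}\Omega_I$. Take $\epsilon=2^{-\theta j/4}$ and sum over $I$. With probability tending to one, $\sigma_j\le2^{\theta j/4}|\omega(\bar P_{I_j},P)|$. Now apply (10) and Markov's inequality. $\square$

Fix $y\in\mathcal X\setminus\{0\}$ and put $y_I=y-\omega(\bar P_I,y)z$. These vectors are bounded and parallel to $H$, and
$$\omega(q,y_I)=\omega(q-\bar P_I,y)\qquad(q\in H).\tag{11}$$
This quantity vanishes at $\bar P_I$ and is constant along fibers. We show next that cells are much longer in the direction $y_I$ than along their fibers.

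**Lemma 13.** *For each dyadic $I$ let $m_I\in H$ satisfy $\omega(m_I,y_I)\ge1$. Then for every $K>0$,*
$$\mathbf P\{|\omega(m_{I_j},P)|\le K\sigma_j\}\to0.$$

*Proof.* Let $3I$ be the closed interval concentric with $I$ and three times as long. Fix $R>0$. Call $q=(x,s)\in\Omega_I$ *good* if the set $\{\tau:q+\tau y_I\in\Omega_{3I}\}$ has measure at least $2R\sigma_I(x)$. We first prove that $P$ is good with probability tending to one.

Almost surely, $T$ is the unique maximizer at $P$ and $\gamma$ is differentiable at $T$. Fix such an outcome and $\epsilon>0$. Write $I=I_j$ and suppose that
$$0<\sigma_j\le2^{-\theta j/2},\qquad P\pm\epsilon\sigma_jz\in\Omega_I.\tag{12}$$
For $|\tau|\le R\sigma_j$ put $q=P+\tau y_I$ and $u=F(q)$. As $j\to\infty$ we have $q\to P$ uniformly in $\tau$. Hence $q\in\Omega$ eventually, and $u\to T$ uniformly in $\tau$.

Suppose that $u$ lies to the right of $3I$. Put $t_+=F(P+\epsilon\sigma_jz)\in I$ and $e=(\gamma(u)-\gamma(t_+))/(u-t_+)$. By (5), $\omega(e,\tau y_I-\epsilon\sigma_jz)\ge0$. With (11) this gives
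$$\epsilon\le R\,|\omega(e-\bar P_I,y)|.$$
However, $|u-T|+|t_+-T|\le3(u-t_+)$. So $e$ and $\bar P_I$ both tend to $\gamma'(T)$, and the last display fails for large $j$. The left side of $3I$ is treated in the same way, using $P-\epsilon\sigma_jz$. Thus, for all large $j$, (12) implies that $P$ is good.

The points that violate the second condition in (12) have total volume at most $2\epsilon\operatorname{vol}\Omega$, and fibers of length zero form a null set. By Lemma 12, and since $\epsilon$ is arbitrary, $P$ is good with probability tending to one.

Now take a line parallel to $y_I$. Write its points as $q^\circ+\tau y_I$, where $\omega(m_I,q^\circ)=0$, and let $\Lambda$ be the $\tau$-measure of its intersection with $\Omega_{3I}$. A good point on this line with $|\omega(m_I,q)|\le K\sigma_I(x)$ satisfies
$$|\tau|\le K\sigma_I(x)\le K\Lambda/(2R).$$
By Fubini's theorem, all such points have total volume at most
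$$\frac KR\sum_I\operatorname{vol}\Omega_{3I}\le\frac{4K}R\operatorname{vol}\Omega.$$
Let $j\to\infty$ and then $R\to\infty$. $\square$

### 5.2. Recovery of the Profile

**Theorem 14.** *Every optimal coupling of a law $\mu$ on $\Delta$ with a density satisfies $P=\gamma'(T)$ almost surely.*

*Proof.* By Lemma 12 and (7), it suffices to show that $P$ and $\gamma'(T)$ have the same $x$-coordinate. Suppose they do not. Since $\omega$ is nondegenerate on $\mathcal X$, some $y\in\mathcal X$ has $\omega(P-\gamma'(T),y)>1$ with positive probability.

Let $\rho$ be the density of $\mu$. By (11) and $\bar P_{I_j}\to\gamma'(T)$, there are a Borel set $G\subset\Delta$ with $\mu(G)>0$ and numbers $B,j_0$ such that $\rho\le B$ on $G$ and
$$\omega(q,y_I)\ge1\quad\text{for }q\in G\cap\Omega_I,\ I\text{ dyadic},\ |I|\le2^{-j_0}.\tag{13}$$
Define the mass of $G$ on a fiber by
$$\rho_I(x)=\int\mathbf 1_{G\cap\Omega_I}(x,s)\,\rho(x,s)\,ds\le B\sigma_I(x).\tag{14}$$
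Fix an integer $r>4/\theta$. Let $\rho_I^{(4)}(x)$ be the fourth largest of the numbers $\rho_J(x)$, where $J$ runs over the $2^r$ descendants of $I$ that lie $r$ generations below it.

*Step 1: fibers split into at most three substantial pieces.* We claim that
$$\sum_I\int\rho_I^{(4)}(x)\,dx\to0\qquad(j\to\infty).\tag{15}$$
Fix the relative positions of four descendants $J_1,\dots,J_4$, and let $\zeta_I=\min_i\rho_{J_i}(x)\,dx$. There are finitely many choices of positions, so it suffices to prove that $\sum_I|\zeta_I|\to0$.

Let $j\ge j_0$ and $\zeta_I\ne0$. Split $\zeta_I=\zeta'+\zeta''$ into parts of equal mass at a median $\sigma_*$ of $\sigma_I$, so that $\sigma_I\le\sigma_*$ on $\zeta'$ and $\sigma_I\ge\sigma_*$ on $\zeta''$. Let $m_I$ be the mean of $q_I(x)$ under $\zeta'$. For $\zeta_I$-almost every $x$, the fiber over $x$ meets $G$. Since $\omega(\cdot,y_I)$ is constant on fibers, (13) gives $\omega(m_I,y_I)\ge1$. For all other $I$, choose any $m_I\in H$ with this property.

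Fix $K>0$. There are two cases.

First suppose that $\{x:|\omega(m_I,q_I(x))|\le K\sigma_I(x)\}$ has $\zeta_I$-mass at least $|\zeta_I|/4$. On the entire fiber over such an $x$ we have $|\omega(m_I,\cdot)|\le(K+1)\sigma_I(x)$. Since $\zeta_I$ is dominated by the $x$-marginal of $\mu_I$,
$$|\zeta_I|\le4\,\mathbf P\{T\in I,\ |\omega(m_I,P)|\le(K+1)\sigma_j\}.$$

Otherwise there is $\zeta'''\le\zeta''$, of mass at least $|\zeta_I|/8$, on which $\omega(m_I,q_I(x))$ has constant sign and modulus greater than $K\sigma_I(x)$. The choice of the median gives $\int\sigma_I\,d\zeta'\le4\int\sigma_I\,d\zeta'''$. Apply Lemmas 7(a) and 10 to $\zeta'+\zeta'''$:
$$K|\zeta'|\int\sigma_I\,d\zeta'''\le A(\hat\zeta'+\hat\zeta''')\le C|I|\int\sigma_I\,d\zeta'''.$$
The integral is positive by (14). Hence $|\zeta_I|\le C|I|/K$.

Summing over both cases and using Lemma 13 gives $\limsup_j\sum_I|\zeta_I|\le C/K$. Since $K$ is arbitrary, (15) follows.

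*Step 2: entropy.* Consider a probability vector of length $2^r$ whose fourth largest entry is $\alpha$. Grouping together all entries except the three largest shows that its entropy is at most $\log4+2^r\alpha\log2^r$. Apply this to the vector $(\rho_J(x)/\rho_I(x))_J$. By (15),
$$\mathbf E\Big[\log\frac{\rho_{I_j}(X)}{\rho_{I_{j+r}}(X)};\,P\in G\Big]=\sum_I\int\sum_J\rho_J\log\frac{\rho_I}{\rho_J}\,dx\le\mu(G)\log4+o(1).$$
Summing over $j=0,r,\dots,(\ell-1)r$ gives
$$\limsup_{\ell\to\infty}\frac1\ell\,\mathbf E\Big[\log\frac{\rho_{I_0}(X)}{\rho_{I_{\ell r}}(X)};\,P\in G\Big]\le\mu(G)\log4.\tag{16}$$

The logarithm in (16) is nonnegative, and $\rho_{I_0}(X)>0$ almost surely on $\{P\in G\}$. By (14) and Lemma 12, $\rho_{I_{\ell r}}(X)\le B2^{-\theta\ell r/2}$ with probability tending to one. So the left side of (16) is at least $\mu(G)(\theta r/2)\log2$. This exceeds $\mu(G)\log4$, a contradiction. $\square$

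For part (ii) of Theorem 4 we need one published result. A *face* of a convex function is the convex set on which it agrees with its tangent plane at some point of differentiability.

**Theorem 15** (see [15]). *For a convex function on $\mathbb R^d$, Lebesgue measure disintegrates over the faces. Almost every conditional measure is equivalent to the Hausdorff measure on its face, taken in the dimension of that face.*

Consequently, a Borel set of differentiability points is null if it meets each face at most once and meets only faces of positive dimension.

*Proof of Theorem 4.* By Lemmas 8 and 9, $F(P)$ is an optimal score. Now let $f$ be any optimal score. Its rank gives an optimal coupling, so $T=F(P)$ for the corresponding $F$. Thus $T$ does not depend on $\xi$. Hence the distribution function $\Phi$ of $f$ is continuous, and almost surely $T=\Phi(f)$ and $f=\Phi^{-1}(T)$, where $\Phi^{-1}$ is the quantile function. Together with Theorem 14, this proves (i). If $\ker\omega=0$, then $P$ is the vector of likelihood ratios, which is minimal sufficient.

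Let $\Gamma$ be the set of differentiability points $q$ of $h$ with $q=\gamma'(F(q))$. Then $\mu(\Gamma)=1$. The face through $q\in\Gamma$ is $N(F(q))$. It contains no other point of $\Gamma$, because $F$ is constant on its differentiability points. By Theorem 15,
$$N(T)=\{P\}\quad\text{almost surely.}\tag{17}$$

Let $V_0$ be the set of $v$ with $N(\Phi(f(v)))=\{P(v)\}\subset\Delta$. If $f(v_i)\to f(v)$ in $V_0$, then every limit point of $P(v_i)$ lies in $N(\Phi(f(v)))$, since $\Phi$, $\gamma$, and $h$ are continuous. Compactness of $\Delta$ gives (ii). $\square$

The density hypothesis cannot be dropped. Take $k=4$ with unit costs, and let $\mu$ be carried by the plane of points $(x,s)$ with $x$ in a fixed line through the origin of $\mathcal X$. By (7), the score $s$ orders every pair correctly. It is therefore optimal, and it need not reveal anything about $x$.

### 5.3. Nearly Optimal Scores

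*Proof of Theorem 5.* For a coupling $\pi$ put
$$E_j(\pi)=\mathbf E|P-\bar P_{I_j}|^2=\mathbf E|P|^2-\sum_I|I|\,|\bar P_I|^2.$$
This is nonincreasing in $j$ and weakly continuous on laws with uniform second marginal.

Suppose the theorem fails for some $B$ and $\varepsilon$. Taking $m=2^i$ and $\delta=1/i$, we obtain couplings $\pi_i$ with
$$Q(\pi_i)\ge A(\mu_i)-2/i,\qquad E_i(\pi_i)>\varepsilon,$$
where the first marginal $\mu_i$ is within $1/i$ of a law with density at most $B$.

Let $\pi$ be a subsequential weak limit. Its first marginal has density at most $B$, and it is optimal by the continuity of $Q$ and $A$. For each $j$ we have $E_j(\pi_i)>\varepsilon$ when $i\ge j$, so $E_j(\pi)\ge\varepsilon$. But Theorem 14 gives $\bar P_{I_j}\to P$ almost surely, and hence $E_j(\pi)\to0$. This is a contradiction. $\square$

### 5.4. Continuous Scores and Convex Losses

Close optimal scores imply similar profiles. For $n\ge2$, which for unit costs means $k\ge4$, the dependence in the other direction cannot be continuous.

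**Corollary 16.** *Let the problem be regular with $n\ge2$, and let $f=g(P)$ be optimal. Then $g$ is not continuous on any open ball of $H$ contained in the support of $\mu$.*

*Proof.* Suppose $g$ is continuous on such a ball $O$. Then $q\in N(\Phi(g(q)))$ on a dense subset of $O$, and hence on all of $O$. The function $\Phi\circ g$ is nonconstant on $O$, because $T$ has no atoms. By (17), $N(t)$ is a single point for almost every $t$. Choose such a $t$ in the interior of the range of $\Phi\circ g$ on $O$. Its level set is a single point that disconnects $O$, which is impossible in dimension $2n-1\ge3$. $\square$

The regularization schemes of [1] use convex admissible losses such as the hinge loss. Let $\phi:\mathbb R\to[0,\infty)$ be convex, Lipschitz, nonincreasing, and strictly decreasing on $(-\infty,0]$. Put
$$er_\phi(f)=\sum_{a<b}c_{ab}\,\mathbf E_{v\sim\mathcal D_a,\,v'\sim\mathcal D_b}\,\phi(f(v')-f(v)).$$

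**Corollary 17.** *If $n\ge2$ and the posterior has a density on the simplex, then no minimizer of $er_\phi$ over all measurable scores is optimal.*

*Proof.* Suppose that $f$ is both a minimizer and optimal. Its law has no atoms, so we may differentiate $er_\phi(f+\epsilon\mathbf 1_E)$ at $\epsilon=0$ for each measurable $E$. This gives $\langle p(v),\psi(f(v))\rangle=0$ almost surely, where
$$\psi_a(t)=\sum_{b<a}c_{ba}\int\phi'(t-f)\,d\mathcal D_b-\sum_{b>a}c_{ab}\int\phi'(f-t)\,d\mathcal D_b.$$
Each $\psi_a$ is continuous and nondecreasing. Hence $\psi(t)=\chi(u)$ for a Lipschitz function $\chi$ of $u=\sum_a\psi_a(t)$. All the $\mathcal D_b$ are equivalent to $\mathcal D$, so $\psi_k(f(v))<0$ almost surely.

Only countably many values of $u$ arise from more than one $t$. Each of them confines $p$ to a hyperplane, and so has probability zero. For the other values, $u$ determines $f$. By Theorem 4, it then confines $p$ to a linear subspace $L_u$ of dimension at most $k-2n+1\le k-3$.

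The set of $(p_1,\dots,p_{k-1},u)$ with $p\in L_u$ is null by Fubini's theorem. Solving $\langle p,\chi(u)\rangle=0$ for $p_k$ is a locally Lipschitz map where $\chi_k(u)<0$, and such maps preserve null sets. So $p$ lies almost surely in a null cone of $\mathbb R^k$. This contradicts the density assumption. $\square$

## 6. Conclusion

When the posterior has a density, an optimal $k$-partite score retains exactly the likelihood vector modulo the kernel of the cost form. For equal costs and an even number of classes it retains everything. Nearly optimal scores retain nearly as much. This justifies reading similarity from ranking scores, provided that the true ranking error is nearly minimized. For equal costs and four or more classes, the minimizers of the usual convex losses do not attain that minimum.

Two quantitative questions remain open. The dependence of $m$ and $\delta$ on $\varepsilon$ in Theorem 5 comes from compactness and is not explicit. The two exponents in Theorem 6 do not match, and we expect $1+1/n$ to be the correct one.
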